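# On the Price of Personalization in Federated Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online sparse linear regression, each of $M$ clients reads $b'$ of the $d$ attributes of every instance, and the clients compete with a single $b$-sparse model. We ask what collaboration achieves when the clients share only the support and keep their own coefficients. Let $K=d/b'$ and fix $b\ge2$. We show that the number of rounds needed for polynomially small average regret is
$$H=1+\frac{K^2}{M}+\frac{K}{M^{1/b}},$$
up to a factor $d^{o(1)}$. For a shared model the last term is absent. Personalization therefore raises the number of clients needed to offset the missing attributes from $K^2$ to $K^b$, although the square loss involves only pairs of attributes. The upper bound holds for arbitrary bounded data sequences. The lower bound allows unlimited communication, and holds even if the only personal choice is one bit: to use the shared model or to predict zero. The algorithm combines local matrix completion with audits pooled across clients. The lower bound uses a Behrend-type construction.

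## 1 Introduction

Consider hospitals that can each afford only a few tests per patient. They may agree on which tests are informative and still need different coefficients, because their patients and instruments differ. They would like to select the tests together and calibrate separately.

Online sparse linear regression with decentralized data (OSLR-DecD) was introduced in *On the Power of Federated Learning for Online Sparse Linear Regression with Decentralized Data* (Anonymous). In round $t$, client $j$ reads $b$ attributes of $\mathbf x_t^{(j)}$ and predicts $\hat y_t^{(j)}$. It then receives $y_t^{(j)}$ and reads $b'-b$ further attributes. That paper's algorithm, FedAMRO, has regret $\tilde O(\sqrt{(1+K^2/M)T}+K^2)$ per client, where $K=d/b'$. Thus $K^2$ clients remove the cost of the missing attributes from the leading term.

FedAMRO learns the support and the coefficients by separate updates, but shares both. To separate the two kinds of sharing, let
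$$\mathcal W_S=\{\mathbf w\in\mathbb R^d:\operatorname{supp}(\mathbf w)\subseteq S,\ \|\mathbf w\|_2\le1\},\qquad \mathcal W_b=\bigcup_{|S|=b}\mathcal W_S,$$
and define
$$\mathrm{Reg}=\sum_{j=1}^M\sum_{t=1}^T\big(\hat y_t^{(j)}-y_t^{(j)}\big)^2-\min_{\mathbf w^{(1)},\dots,\mathbf w^{(M)}}\sum_{j=1}^M\sum_{t=1}^T\big(\langle\mathbf w^{(j)},\mathbf x_t^{(j)}\rangle-y_t^{(j)}\big)^2 .$$
We consider three ranges for the minimum.

- **Shared:** all $\mathbf w^{(j)}$ equal one $\mathbf w\in\mathcal W_b$.
- **Opt-out:** all $\mathbf w^{(j)}$ lie in $\{\mathbf 0,\mathbf w\}$ for one $\mathbf w\in\mathcal W_b$.
- **Personalized:** all $\mathbf w^{(j)}$ lie in $\mathcal W_S$ for one set $S$ of size $b$.

The corresponding minimax expected regrets satisfy $\mathcal R_{\rm sh}\le\mathcal R_{\rm out}\le\mathcal R_{\rm per}\le MT$.

The loss of a shared model is linear in the clients' second moments, so different clients can measure different pairs of attributes. The best personalized loss is a nonlinear function of each client's own moments, and pooled moments no longer determine it. This leads to our question: *how much does collaboration save when only the support is shared?*

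### 1.1 MAIN RESULTS

Throughout, $b\ge2$ is fixed, $b+2\le b'\le d$, and $H=1+K^2/M+K/M^{1/b}$.

(1) **Upper bound.** A new algorithm, FedCLA, gives $\mathcal R_{\rm per}=\tilde O(MH^{1/7}T^{6/7})$. Its average regret is small once $T\gg H$, whereas a client working alone needs $T\gg K^2$.

(2) **Lower bound.** We prove $\mathcal R_{\rm out}\ge M\min\{T,H\}\,e^{-O(\sqrt{\ln d})}$. Hence the horizon $H$ is optimal up to $d^{o(1)}$, and one personal bit already requires the same horizon as fully personal coefficients.

(3) **Separation from the shared model.** The corresponding horizon for $\mathcal R_{\rm sh}$ is $1+K^2/M$. With personalization, the speedup is linear in $M$ up to $M=K^{b/(b-1)}$. Beyond that point the horizon decreases only as $M^{-1/b}$.

(4) **Long horizons.** If $b'\ge2b$, then $\mathcal R_{\rm per}=\tilde O(M\sqrt{(1+K^2/M)T}+MK^b)$. As $T\to\infty$, this recovers the leading term of FedAMRO against the stronger benchmark.

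### 1.2 TECHNICAL CONTRIBUTIONS

The first is a way for a client to evaluate the supports inside a set of $s$ attributes from a number of observations linear in $s$. The client completes its second-moment matrix from a sample of entries. Completion is accurate only on average, and may fail exactly at the best support. However, its error is bounded by a sum over pairs of attributes, so the server can estimate this bound by pooling across clients and then correct for it.

The second makes this correction valid. A client that holds a whole support must have almost the same expected error at an entry as a client that holds only the entry's two attributes. We achieve this by completing each entry separately, using an independent set of landmark attributes.

The third is a hard instance in which a client learns nothing about the good support until it has touched all $b$ of its attributes. We secret-share the noise directions on a torus of dimension $\Theta(\sqrt{\ln(b'T)})$.

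## 2 Related Work

Kale (2014) posed the single-client problem. Foster et al. (2016) proved regret $\tilde O(K^2\sqrt T)$ and computational hardness. The algorithm AMRO of Anonymous, and Cao et al. (2026), improve the leading term to $\tilde O(K\sqrt T)$. Cao et al. also prove a lower bound $\Omega(\sqrt{KT})$ for fixed $b$. To our knowledge, running such an algorithm on each client is the best previous guarantee for the personalized benchmark. It does not improve with $M$.

Common supports are a standard model in multi-task learning (Lounici et al., 2009; Wang et al., 2015; Cella & Pontil, 2021). Wang & Honorio (2020) and Bairaktari et al. (2022) show that very few examples per task can suffice when there are enough tasks. These works observe complete feature vectors. Bullins et al. (2016) prove limits on learning a single task from few attributes.

Several of our ingredients are borrowed. Giving each machine about $d/M^{1/b}$ indices is the standard way to cover all $b$-tuples in distributed joins and subgraph detection (Afrati & Ullman, 2010; Dolev et al., 2012). The completion bound is the max-norm argument of Srebro & Shraibman (2005). Optimistic corrections to exponential weights go back to Auer et al. (2002). The lower bound uses additive secret sharing, and balances dimension against density as in Behrend (1946) and the geometric Ruzsa–Szemerédi construction of Gowers & Janzer (2020).

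## 3 Preliminaries and Problem Setting

**Setting.** An oblivious adversary fixes examples with $\|\mathbf x_t^{(j)}\|_\infty\le1$ and $|y_t^{(j)}|\le1$. For fixed $b$, this is equivalent up to scaling to the bound on $\|\mathbf x[S]\|_2$ assumed for FedAMRO. It is weaker than the bound on $\|\mathbf x\|_2$ in Foster et al. (2016). All predictions of a round are made before its labels are revealed. Algorithms may choose attributes adaptively, predict nonlinearly and communicate freely.

**Notations.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$, and $\tilde O$ hides powers of $\ln(dT)$. Put $m=b'-b$, so that $d/m=\Theta(K)$. A *support* is a $b$-subset of $[d]$.

Write $\mathbf z=(y,\mathbf x)$, with the label at index $0$, and $\bar{\mathbf w}=(-1,\mathbf w)$. An *entry* is a pair $e=(i,i')\in\{0,\dots,d\}^2$. Its set of attributes is $a(e)=\{i,i'\}\setminus\{0\}$. For $B\subseteq[d]$, let $\mathcal E(B)=\{e:a(e)\subseteq B\}$. For a matrix $G$ defined on $\mathcal E(S)$, put $v(G,S)=\min_{\mathbf w\in\mathcal W_S}\bar{\mathbf w}^\top G\bar{\mathbf w}$. Since $\|\bar{\mathbf w}\|_\infty\le1$,
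$$|v(G,S)-v(G',S)|\le\sum_{e\in\mathcal E(S)}|G_e-G'_e|.\tag{1}$$

**Standard regret bounds.** Exponential weights on $N$ experts, with rate $\eta$ and real loss vectors $\mathbf c_n$, has regret at most
$$\frac{\ln N}{\eta}+\frac\eta2\sum_n\|\mathbf c_n\|_\infty^2 .\tag{2}$$
If $\eta\|\mathbf c_n\|_\infty\le1$ for all $n$, the last term can be replaced by $\eta\sum_n\sum_f p_n(f)c_n(f)^2$. For $n$ square losses on $\mathcal W_S$, online gradient descent has regret $O(\sqrt n)$ (Zinkevich, 2003), and the online Newton step has regret $O(\ln(2n))$ (Hazan et al., 2007).

## 4 Estimating Second Moments on One Client

Fix an accuracy $\varepsilon\in(0,1]$ and set
$$s=\min\{d,\lceil dM^{-1/b}\rceil+b'\},\qquad \lambda=\frac{s}{\varepsilon^2},\qquad r=\lceil\varepsilon^{-2}\rceil,$$
$$g=\Big\lceil\frac{7b\lambda}{\varepsilon\lfloor m/2\rfloor}\Big\rceil,\qquad h=\Big\lceil\frac{d(d-1)}{Mm(m-1)}\Big\rceil,\qquad L=r(g+h)=O(H\varepsilon^{-5}).$$
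Over a block of $L$ rounds, the client estimates part of $A=\frac1L\sum_t\mathbf z_t\mathbf z_t^\top$. It uses only the labels and the $m$ attributes read after each prediction.

The input is a distribution $\mathbf p$ on supports. It induces a symmetric probability distribution on entries,
$$\nu(e)=(b+1)^{-2}\sum_{S:\,e\in\mathcal E(S)}p(S),\qquad \nu_i=\sum_{i'}\nu(i,i').$$
For $i\in[d]$ and every entry $e$, define
$$\theta_i=\max\{s/d,\nu_i\},\qquad\theta_e=\prod_{i\in a(e)}\theta_i,\qquad\rho_e=\min\{1,\lambda\nu(e)/\theta_e\}.$$
Call $e$ *heavy* if $\rho_e=1$, and *light* otherwise.

**Sampling.** The client draws three independent objects:

- a *cell* $C$, uniform among the $s$-subsets of $[d]$;
- *landmarks* $D\subseteq[d]$, containing each $i$ independently with probability $\theta_i$;
- *marks* $\Omega$, containing each entry $e$ independently with probability $\rho_e$.

It then draws independent uniform $m$-subsets $Q_1,\dots,Q_h$ of $C$. The *audited* entries are $\mathcal U=\bigcup_l\mathcal E(Q_l)$. The *requested* entries are $R=\Omega\cap\mathcal E(C\cup D)$. An *overflow* occurs if $|R|>g\lfloor m/2\rfloor$.

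**Measuring.** Split the block into $r$ segments of $g+h$ rounds. Independently for each segment, prepare the following schedule in advance.

1. List the rounds of the segment in a uniformly random order.
2. Use the first $h$ listed rounds to read $Q_1,\dots,Q_h$.
3. Give each other round $\lfloor m/2\rfloor$ slots. If there is no overflow, assign $R$ to the slots by a uniformly random injection, and read $a(e)$ in the round assigned to $e$.

For $e=(i,i')\in R$, let $\check A_e$ be the average of the $r$ observed products $z_{t,i}z_{t,i'}$. For $e\in\mathcal U$, define $\tilde A_e$ in the same way from the first $Q_l$ that contains $a(e)$. Each average uses one independent uniform round from every segment. Hence, conditionally on the sampling step,
$$\mathbb E|\check A_e-A_e|\le r^{-1/2}\le\varepsilon,\qquad\mathbb E|\tilde A_e-A_e|\le\varepsilon.\tag{3}$$

**Completing.** Let $\mathcal G(B)$ be the set of positive semidefinite matrices indexed by $B\cup\{0\}$ with diagonal at most $1$. It contains the restriction of $A$. For $B\subseteq C\cup D$, let
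$$G^B\in\arg\min_{G\in\mathcal G(B)}\sum_{e\in\Omega\cap\mathcal E(B)}|G_e-\check A_e|\tag{4}$$
be the minimizer of least Frobenius norm. For $e\in\mathcal E(C)$, output
$$\hat A_e=\begin{cases}\check A_e&\text{if $e$ is heavy},\\ G_e^{\,D\cup a(e)}&\text{if $e$ is light}.\end{cases}$$
After an overflow, output $\hat A=0$. Note that the fit for $e$ uses $D\cup a(e)$ and ignores the rest of the cell.

**Lemma 1.** *Fix $\mathbf p$ and the examples of the block. There are numbers $\beta(e)\ge0$ with the following properties.*

*(a) $\sum_e\nu(e)\beta(e)\le13\varepsilon$.*

*(b) For every $F\subseteq[d]$ with $|F|\le b$ and every $e\in\mathcal E(F)$,*
$$\Big|\,\mathbb E\big[|\hat A_e-A_e|\ \big|\ F\subseteq C\big]-\beta(e)\Big|\le2\varepsilon .$$

*(c) For every entry $e$,*
$$\Big|\,\mathbb E\big[|\hat A_e-\tilde A_e|\ \big|\ e\in\mathcal U\big]-\beta(e)\Big|\le3\varepsilon .$$

The same number $\beta(e)$ appears in (b) and (c). An audit of two attributes therefore measures the error of a client that holds an entire support, even though the latter event may have probability only about $1/M$.

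## 5 A Federated Algorithm with Personalized Coefficients

### 5.1 PREDICTION ON CLIENTS

At the start of block $n$, the server draws a support $S_n$ from its current distribution $\mathbf p_n$. Each client predicts throughout the block with its own fresh copy of online gradient descent on $\mathcal W_{S_n}$. It also runs the procedure of Section 4 with input $\mathbf p_n$ and independent randomness.

### 5.2 FEDERATED UPDATING ON SERVER

Let $\pi=\binom sb/\binom db$ and $\pi_e=\mathbb P[e\in\mathcal U]$. After block $n$, the server computes
$$\tilde c_n(S)=\frac1{M\pi}\sum_{j:\,S\subseteq C^{(j)}}v(\hat A^{(j)},S)\;-\sum_{e\in\mathcal E(S)}\frac1{M\pi_e}\sum_{j:\,e\in\mathcal U^{(j)}}\big|\hat A^{(j)}_e-\tilde A^{(j)}_e\big|.\tag{5}$$
The first term estimates the best personalized loss on $S$. The second subtracts the audited error, so that a poorly completed support is not penalized. We call the algorithm FedCLA, for cells, landmarks and audits.

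---
**Algorithm 1** FedCLA

**Input:** $\varepsilon$. Set $\eta=\varepsilon/\ln^2d$ and let $\mathbf p_1$ be uniform.

For $n=1,\dots,\lfloor T/L\rfloor$:

1. The server broadcasts $\mathbf p_n$ and $S_n\sim\mathbf p_n$.
2. For $L$ rounds, each client predicts on $S_n$ and measures as in Section 4.
3. Each client reports its terms in (5).
4. The server sets $p_{n+1}(S)\propto p_n(S)\exp(-\eta\tilde c_n(S))$.

In any remaining rounds, predict $0$.

---

## 6 Main Results

### 6.1 UPPER BOUND ON THE REGRET OF FEDCLA

**Theorem 1.** *For every sequence of examples, the expected personalized regret of FedCLA is $O(M\varepsilon T+MH\varepsilon^{-6}\ln^3d)$. Consequently,*
$$\mathcal R_{\rm per}=O\big(M(H\ln^3d)^{1/7}\,T^{6/7}\big).$$

No similarity between the clients' data is assumed, and no eigenvalue condition is needed.

### 6.2 UPPER BOUNDS FOR A SHARED MODEL AND FOR LONG HORIZONS

The next result is included for comparison. It is a routine variation on the pooled estimation in FedAMRO.

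**Theorem 2.** *(a) $\mathcal R_{\rm sh}=O\big(M\sqrt{(1+K^2/M)T\ln(dT)}\big)$.*

*(b) If $b'\ge2b$, then $\mathcal R_{\rm per}=O\big(M\sqrt{(1+K^2/M)T\ln d}+MK^b\ln(2T)\big)$.*

### 6.3 LOWER BOUND ON THE REGRET OF ANY FEDERATED ALGORITHM

**Theorem 3.** *There is a constant $c$, depending only on $b$, such that the following hold.*

*(a) If $T\le K^2/(cM)$, then $\mathcal R_{\rm sh}\ge MT/c$.*

*(b) If $M(T/K)^b\le e^{-c\sqrt{\ln(b'T)}}$, then $\mathcal R_{\rm out}\ge MT\,e^{-c\sqrt{\ln(b'T)}}$.*

*(c) For every $T\ge1$,*
$$\mathcal R_{\rm sh}=\Omega\big(M\min\{T,1+K^2/M\}\big),\qquad\mathcal R_{\rm out}\ge M\min\{T,H\}\,e^{-O(\sqrt{\ln d})}.$$

Parts (a) and (b) hold even when each client's examples are i.i.d. from its own distribution. Theorems 1, 2(a) and 3(c) together give an exact threshold.

**Corollary 1.** *Fix $b'$, and let $d\to\infty$ with $M=d^{\mu+o(1)}$ and $T=d^{\tau+o(1)}$. Define*
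$$\tau^*=\begin{cases}\max\{0,\,2-\mu\}&\text{for the shared benchmark},\\ \max\{0,\,2-\mu,\,1-\mu/b\}&\text{for the opt-out and personalized benchmarks}.\end{cases}$$
*If $\tau\le\tau^*$, the minimax regret divided by $MT$ is $d^{-o(1)}$. If $\tau>\tau^*$, it is at most $d^{-(\tau-\tau^*)/7+o(1)}$.*

The thresholds differ exactly when $b/(b-1)<\mu<b$, an interval that is nonempty for all $b\ge3$. For example, $d^2$ clients learn a shared model in polylogarithmically many rounds. If they may opt out, they need $d^{1-2/b-o(1)}$ rounds to reach polynomially small average regret.

Table 1: Upper bounds on the regret per client, without logarithmic factors.

| Algorithm | Benchmark | Regret per client | Nontrivial once $T$ exceeds |
|---|---|---|---|
| FedAMRO | shared | $\sqrt{(1+K^2/M)T}+K^2$ | $K^2$ |
| Theorem 2(a) | shared | $\sqrt{(1+K^2/M)T}$ | $1+K^2/M$ |
| AMRO on each client | personalized | $K\sqrt T+K^2$ | $K^2$ |
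| FedCLA | personalized | $H^{1/7}T^{6/7}$ | $1+K^2/M+K/M^{1/b}$ |

## 7 Conclusion

Collaboration remains useful when clients share only a support. It offsets the missing attributes completely only at about $K^b$ clients, and a single opt-out bit already forces this number.

Our bounds determine the critical horizon, but not the regret at every $T$. We do not claim that the exponent $6/7$ is optimal. The gap in Theorem 3(b) tends to zero subpolynomially, and we leave open whether the term $K/M^{1/b}$ is also necessary at a fixed constant accuracy. We have not optimized computation or communication.

## References

- F. Afrati and J. Ullman. Optimizing joins in a map-reduce environment. EDBT, 2010.
- Anonymous. On the power of federated learning for online sparse linear regression with decentralized data. Manuscript.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
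- K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. arXiv:2209.03112, 2022.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
- B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. NeurIPS, 2016.
- X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.
- L. Cella and M. Pontil. Multi-task and meta-learning with sparse linear bandits. UAI, 2021.
- D. Dolev, C. Lenzen and S. Peled. "Tri, tri again": finding triangles and small subgraphs in a distributed setting. DISC, 2012.
- D. Foster, S. Kale and H. Karloff. Online sparse linear regression. COLT, 2016.
- W. T. Gowers and B. Janzer. Generalizations of the Ruzsa–Szemerédi and rainbow Turán problems for cliques. arXiv:2003.02754, 2020.
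- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan and T. Koren. Linear regression with limited observation. ICML, 2012.
- S. Kale. Open problem: efficient online sparse regression. COLT, 2014.
- K. Lounici, M. Pontil, A. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. COLT, 2009.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
- J. Wang, M. Kolar and N. Srebro. Distributed multitask learning. arXiv:1510.00633, 2015.
- Z. Wang and J. Honorio. The sample complexity of meta sparse regression. arXiv:2002.09587, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proof of Lemma 1

### A.1 A REFERENCE EXPERIMENT

For a fixed $B\subseteq[d]$, consider the following experiment, which is used only in the analysis. Draw $\Omega$. If $|\Omega\cap\mathcal E(B)|\le g\lfloor m/2\rfloor$, measure these entries by the schedule of Section 4. Otherwise set $\check A_e=A_e$ on them. Then compute $G^B$ by (4). In both cases, $\mathbb E[|\check A_e-A_e|\mid\Omega]\le\varepsilon$ for $e\in\Omega\cap\mathcal E(B)$.

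For $e\in\mathcal E(B)$, let $\phi_B(e)$ be $\mathbb E|\check A_e-A_e|$ if $e$ is heavy, and $\mathbb E|G_e^B-A_e|$ if $e$ is light. Define
$$\beta(e)=\mathbb E_D\,\phi_{D\cup a(e)}(e).$$

Put $\rho(B)=\sum_{e\in\mathcal E(B)}\rho_e$. We claim that
$$\mathbb E\sum_{e\in\mathcal E(B)}\rho_e|G^B_e-A_e|\le2\varepsilon\rho(B)+7\sqrt{(|B|+1)\rho(B)}.\tag{6}$$
Write $\omega_e=\mathbb I_{e\in\Omega}$, and let all sums below run over $\mathcal E(B)$. Since $A$ is feasible in (4), the triangle inequality gives
$$\mathbb E\sum_e\omega_e|G_e^B-A_e|\le2\,\mathbb E\sum_e\omega_e|\check A_e-A_e|\le2\varepsilon\rho(B).$$
Let $\chi_e$ be independent uniform signs. Symmetrization and contraction give
$$\mathbb E\sup_{G\in\mathcal G(B)}\sum_e(\rho_e-\omega_e)|G_e-A_e|\le2\,\mathbb E\sup_{G\in\mathcal G(B)}\sum_e\chi_e\omega_eG_e .$$
Every $G\in\mathcal G(B)$ is a Gram matrix of vectors of norm at most $1$. By Grothendieck's inequality, the supremum on the right is at most twice the maximum over matrices $\mathbf u\mathbf u'^\top$, where $\mathbf u,\mathbf u'$ are sign vectors. There are at most $4^{|B|+1}$ such matrices. Given $\Omega$, each signed sum is sub-Gaussian with variance proxy $\sum_e\omega_e$. The right side is therefore at most
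$$4\,\mathbb E\sqrt{2(|B|+1)\ln4\cdot\textstyle\sum_e\omega_e}\le7\sqrt{(|B|+1)\rho(B)}.$$
Adding the two estimates proves (6).

### A.2 PROOF OF (a)

The heavy entries contribute at most $\varepsilon$.

Because $D$ has independent coordinates, $D\cup a(e)$ has the law of $D$ conditioned on $a(e)\subseteq D$. This event has probability $\theta_e$. A light entry satisfies $\nu(e)=\rho_e\theta_e/\lambda$, so
$$\sum_{e\text{ light}}\nu(e)\beta(e)=\frac1\lambda\,\mathbb E_D\sum_{e\in\mathcal E(D),\ e\text{ light}}\rho_e\,\phi_D(e).$$
We have $\mathbb E\rho(D)=\sum_e\rho_e\theta_e\le\lambda$ and $\mathbb E(|D|+1)\le s+2\le2s$. By (6) and Cauchy–Schwarz, the last display is at most $2\varepsilon+7\sqrt{2s/\lambda}\le12\varepsilon$.

### A.3 PROOF OF (b)

Condition on $F\subseteq C$. A given attribute outside $F$ then lies in $C$ with probability at most $s/d$, and two given distinct ones with probability at most $(s/d)^2$. Since $\theta_i\ge s/d$,
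$$\mathbb E\big[|R|\ \big|\ F\subseteq C\big]\le\sum_e\rho_e\prod_{i\in a(e)\setminus F}2\theta_i .$$
Split the entries by how many of their two coordinates lie in $F$.

- Those with none contribute at most $4\lambda$.
- Those with exactly one contribute at most $4\lambda\sum_{i\in F}\nu_i/\theta_i\le4b\lambda$.
- Those with both contribute at most $b^2\le b\lambda$.

The total is at most $7b\lambda$. By Markov's inequality, the conditional probability of an overflow is at most $\varepsilon$.

Now fix $(C,D,\Omega)$ with $F\subseteq C$ and no overflow, and put $B=D\cup a(e)\subseteq C\cup D$. A uniformly random injection of $R$ restricts to a uniformly random injection of $\Omega\cap\mathcal E(B)$. Thus $\hat A_e$ has the same law as the estimate of entry $e$ in the reference experiment with this $B$ and $\Omega$.

The pair $(D,\Omega)$ is independent of $C$, and the errors in both experiments lie in $[0,2]$. Their expectations therefore differ by at most twice the overflow probability.

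### A.4 PROOF OF (c)

Given $C$, $D$, $\Omega$ and the schedules, the probability of $e\in\mathcal U$ is one fixed constant if $a(e)\subseteq C$, and is zero otherwise. The value $\hat A_e$ does not depend on $Q_1,\dots,Q_h$. Hence its law given $e\in\mathcal U$ equals its law given $a(e)\subseteq C$. Apply (b) with $F=a(e)$, followed by (3) and the triangle inequality. $\square$

## B Proof of Theorem 1

### B.1 SIZE OF THE ESTIMATES

If $s=d$ then $\pi=1$. Otherwise $\pi\ge((s-b)/d)^b\ge1/M$. In both cases $M\pi\ge1$.

Let $|a(e)|=2$ and $q=\frac{m(m-1)}{s(s-1)}$. Since $1-(1-q)^h\ge\frac12\min\{1,hq\}$,
$$M\pi_e=M\frac{s(s-1)}{d(d-1)}\big(1-(1-q)^h\big)\ge\frac12\min\Big\{M\pi,\ Mh\frac{m(m-1)}{d(d-1)}\Big\}\ge\frac12 .$$
Here $b\ge2$ gives $\frac{s(s-1)}{d(d-1)}\ge\pi$. Entries with fewer attributes are audited at least as often.

It follows that $\|\tilde{\mathbf c}_n\|_\infty=O(\max_ZZ/\mathbb EZ)$, where $Z$ ranges over the numbers of clients in the sums in (5). These are $O(d^b)$ binomial variables with $\mathbb EZ\ge1/2$. Each satisfies
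$$\mathbb E\exp\Big(\frac{Z}{2\mathbb EZ}\Big)\le\exp\Big(\mathbb EZ\,\big(\exp(1/(2\mathbb EZ))-1\big)\Big)\le\exp(1).$$
A union bound on the tails gives $\mathbb E\|\tilde{\mathbf c}_n\|_\infty^2=O(\ln^2d)$.

### B.2 BIAS OF THE ESTIMATES

Let $\mathbb E_n$ denote expectation given the blocks before $n$. Let $A^{(j)}$ and $\beta^{(j)}$ be the quantities of Section 4 for client $j$ in block $n$, and put
$$\bar v_n(S)=\frac1M\sum_jv(A^{(j)},S),\qquad\bar\beta_n(S)=\frac1M\sum_j\sum_{e\in\mathcal E(S)}\beta^{(j)}(e).$$
By (1) and Lemma 1(b) with $F=S$, the mean of the first term of (5) is within $\bar\beta_n(S)+O(\varepsilon)$ of $\bar v_n(S)$. By Lemma 1(c), the mean of the subtracted term is within $O(\varepsilon)$ of $\bar\beta_n(S)$. Therefore, for every $S$,
$$\bar v_n(S)-2\bar\beta_n(S)-O(\varepsilon)\le\mathbb E_n\tilde c_n(S)\le\bar v_n(S)+O(\varepsilon).\tag{7}$$
The definition of $\nu$ and Lemma 1(a) also give
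$$\sum_Sp_n(S)\bar\beta_n(S)\le13(b+1)^2\varepsilon.\tag{8}$$

### B.3 COMBINING THE BOUNDS

Let $S^*$ be the support of the best personalized comparator. It is deterministic because the adversary is oblivious. Average the left inequality of (7) over $\mathbf p_n$, and use the right inequality at $S^*$. With (8), (2) and Section B.1, this gives
$$\mathbb E\sum_n\big(\bar v_n(S_n)-\bar v_n(S^*)\big)\le\mathbb E\sum_n\big(\langle\mathbf p_n,\tilde{\mathbf c}_n\rangle-\tilde c_n(S^*)\big)+O\Big(\frac{\varepsilon T}L\Big)=O\Big(\frac{\ln^3d}{\varepsilon}+\frac{\varepsilon T}L\Big).$$
In block $n$ the comparator loses at least $ML\bar v_n(S^*)$. The clients lose at most $ML\bar v_n(S_n)+O(M\sqrt L)$, and $\sqrt L\le\varepsilon L$. The remaining rounds add at most $ML$. The expected regret is thus $O(M\varepsilon T+ML\varepsilon^{-1}\ln^3d)$, which proves the first claim.

For the second, take $\varepsilon=(H\ln^3d/T)^{1/7}$ if this is at most $1$. Otherwise use $\mathcal R_{\rm per}\le MT$. $\square$

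## C Proof of Theorem 2

Consider $N$ experts. In round $t$, expert $f$ proposes to client $j$ a vector $\mathbf w^{(j)}_{t,f}\in\mathcal W_b$ determined by earlier rounds. After predicting, each client reads an independent uniform $m$-subset $Q$ of $[d]$. For $e=(i,i')$ it sets
$$\hat Z_e=z_iz_{i'}\,\mathbb I_{a(e)\subseteq Q}\big/\mathbb P[a(e)\subseteq Q].$$
Given the past,
$$\hat c_t(f)=\frac1M\sum_j\big(\bar{\mathbf w}^{(j)}_{t,f}\big)^\top\hat Z^{(j)}\bar{\mathbf w}^{(j)}_{t,f}$$
is unbiased for the expert's average loss. The summands are independent and have variance $O(K^2)$. Hence $\hat c_t(f)$ has second moment at most some $\Gamma=O(1+K^2/M)$.

Following Hazan & Koren (2012), clip $\hat c_t(f)$ to $[-1/\eta,1/\eta]$. This changes its mean by at most $\eta\Gamma$. The server runs exponential weights on the clipped values, and the clients follow a sampled expert. By the second form of (2), the expected regret per client against any expert is at most
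$$\frac{\ln N}\eta+3\eta\Gamma T=O(\sqrt{\Gamma T\ln N})\qquad\text{for }\eta=\sqrt{\ln N/(\Gamma T)}.$$

For (a), take the experts to be a $1/T$-net of $\mathcal W_b$, of size at most $(3dT)^b$. The approximation costs $O(1)$ per client.

For (b), take one expert for each support $S$. On each client, this expert runs the online Newton step on $\mathcal W_S$ and updates only when $S\subseteq Q$. That event is independent of the past, and has probability $q=\binom mb/\binom db=\Omega(K^{-b})$ because $m\ge b$. The expert's expected regret against any fixed vector of $\mathcal W_S$ is $1/q$ times its expected regret on the update rounds. It is therefore $O(K^b\ln(2T))$ per client. $\square$

## D Proof of Theorem 3

### D.1 MASKED LABELS

Fix $\delta\in(0,1/2]$ and put $\sigma^2=1/(8\ln(16b/\delta))$. Labels are independent uniform signs. Attribute $i$ equals $\delta y+\zeta_i$ clipped to $[-1,1]$, where the *mask* $\boldsymbol\zeta$ is independent of $y$. We reveal unclipped values to the learner, which can only help it. We may assume that its predictions lie in $[-1,1]$.

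**Lemma 2.** *Let $y$ be a uniform sign and let $\boldsymbol\zeta\sim\mathcal N(0,\Sigma)$ be independent of it.*

*(a) Suppose that $1\le|S|\le b$, that $\sum_{i\in S}\zeta_i=0$, and that $\Sigma_{ii}\le\sigma^2$ for $i\in S$. Then $\mathbf w_S=\mathbf 1_S/|S|\in\mathcal W_b$ has expected loss at most $1-\delta$.*

*(b) Suppose that every $b\times b$ principal submatrix of $\Sigma$ has least eigenvalue at least $\kappa>0$. Then any rule that adaptively reads $b$ coordinates of $\delta y\mathbf 1+\boldsymbol\zeta$ has expected loss at least $1-b\delta^2/\kappa$.*

*Proof.* (a) Some attribute of $S$ is clipped with probability at most $2b\exp(-1/(8\sigma^2))=\delta/8$, and then the loss is at most $4$. Otherwise the loss is $(1-\delta)^2\le1-3\delta/2$.

(b) Let $P_y$ be the law of the transcript given $y$, and let $P_\circ$ be its law when the term $\delta y\mathbf 1$ is omitted. Given the earlier reads, a new coordinate is Gaussian under both laws. Its variance is the same under both. This variance and the difference of the two means depend only on the indices read.

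Along any path with index set $S$, the conditional divergences therefore sum to the divergence between the two Gaussian laws on $S$, which is
$$\tfrac12\delta^2\,\mathbf 1^\top\Sigma[S,S]^{-1}\mathbf 1\le\frac{b\delta^2}{2\kappa}.$$
By the chain rule, the mutual information $I$ between $y$ and the transcript satisfies $I\le\mathbb E_y\mathrm{KL}(P_y\|P_\circ)\le b\delta^2/(2\kappa)$. Let $\bar y$ be the posterior mean of $y$. Pinsker's inequality gives $\mathbb E\bar y^2\le2I$, and the least expected loss is $1-\mathbb E\bar y^2$. $\square$

Each construction below has a null law $\mathbb P_0$, planted laws $\mathbb P_S$, and a notion of *exposing* $S$ that depends only on which attributes are read. For every fixed pattern of reads that does not expose $S$, the labels and the values read will have the same joint law under $\mathbb P_0$ and $\mathbb P_S$.

Given the algorithm's random seed, those labels and values determine whether it follows the pattern, and what it predicts if it does. Let $\Lambda\in[0,4]$ be its loss divided by $MT$. Summing over the patterns that do not expose $S$ yields
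$$\mathbb E_S\Lambda\ge\mathbb E_0\Lambda-4\,\mathbb P_0[S\text{ is exposed}].\tag{9}$$

### D.2 PROOF OF (a)

Under $\mathbb P_0$, all mask coordinates are independent $\mathcal N(0,\sigma^2)$ variables. For a pair $S=\{i,i'\}$, the law $\mathbb P_S$ instead sets $\zeta_{i'}=-\zeta_i$ in every example. The pair is exposed if both attributes are read in one example. For a uniformly random pair, this has $\mathbb P_0$-probability at most $MT\binom{b'}2/\binom d2\le MT/K^2$.

Choose $\delta$, depending only on $b$, so that $b\delta^2/\sigma^2\le\delta/4$. By Lemma 2 and (9), the expected regret against $\mathbf w_S$, averaged over $S$, is at least
$$MT\big(\delta-\delta/4-4MT/K^2\big).$$
This is at least $\delta MT/2$ when $T\le\delta K^2/(16M)$.

### D.3 PROOF OF (b)

Let $n=b'T$, which bounds the number of distinct attributes that one client reads. For a sufficiently large $k_0$ depending only on $b$, put
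$$k=\max\{k_0,\lceil\sqrt{2b\ln n}\,\rceil\},\qquad\alpha=b^{-bk},\qquad\delta=\alpha e^{-3k},\qquad\gamma=\alpha\delta .$$

**Construction.** Each client has hidden vectors $\mathbf u_1,\dots,\mathbf u_d\in[-\frac12,\frac12)^k$. They are drawn once, independently across clients. Each example has mask $\zeta_i=\langle\mathbf u_i,\boldsymbol\xi\rangle$, with a fresh $\boldsymbol\xi\sim\mathcal N(0,\frac{\sigma^2}kI_k)$. Given the hidden vectors, $\zeta_i$ has variance at most $\sigma^2$.

Under $\mathbb P_0$ the hidden vectors are independent and uniform. For a support $S$, the law $\mathbb P_S$ replaces the last vector of $S$ on each client so that
$$\sum_{i\in S}\mathbf u_i\equiv\mathbf 0\pmod{\mathbb Z^k}.$$
If any one index of $S$ is omitted, the remaining vectors are independent and uniform.

Say that $S$ is exposed if a single client reads every attribute of $S$, possibly in different rounds. Then (9) applies. For a uniformly random support and $n\le d$,
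$$\mathbb P_0[S\text{ is exposed}]\le M\binom nb\Big/\binom db\le M(T/K)^b.\tag{10}$$

**Loss of the comparator.** Call a client *active* if $\sum_{i\in S}\mathbf u_i=\mathbf 0$ holds in $\mathbb R^k$. This happens whenever all coordinates of the first $b-1$ vectors lie in $(-\frac1{2b},\frac1{2b})$. Under $\mathbb P_S$ it therefore has probability at least $\alpha$.

Let active clients use $\mathbf w_S$, and let the others use $\mathbf 0$, whose loss is exactly $1$. This is an opt-out comparator. By Lemma 2(a), its expected average loss is at most $1-\alpha\delta=1-\gamma$.

**Loss of the learner under $\mathbb P_0$.** Give each client a list of $n$ independent uniform vectors, and assign the $l$-th vector to the $l$-th distinct attribute that it reads. This does not change the law of the transcript. Call a list *bad* if one of its vectors is within $e^{-k}$ of the span of $b-1$ others.

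Fix such a span. The projection of a vector of the cube onto it has norm at most $\sqrt k$. The ball of that radius in the span is covered by at most $(3\sqrt k\,e^k)^b$ balls of radius $e^{-k}$. An independent uniform vector is within $2e^{-k}$ of a given center with probability at most $(4e^{-k})^k$. Since $n^b\le e^{k^2/2}$ and $\gamma=e^{-O(k)}$,
$$\mathbb P_0[\text{a given list is bad}]\le n^b(3\sqrt k\,e^k)^b(4e^{-k})^k\le e^{-k^2/2+O(k)}\le\gamma/8$$
when $k_0$ is large.

Suppose a list is not bad. Take any $b$ of its vectors and a unit coefficient vector $\mathbf a$. Some coefficient has magnitude at least $b^{-1/2}$, so $\|\sum_la_l\mathbf u_l\|_2\ge e^{-k}/\sqrt b$. The masks of the list thus satisfy the hypothesis of Lemma 2(b) with $\kappa=\sigma^2e^{-2k}/(bk)$.

Fix a client and a round. Condition on the random seed, on all lists, and on the pairs $(y,\boldsymbol\xi)$ of all other examples. Whatever the communication, the prediction is now a rule that reads at most $b$ masked values of the present example. If the client's list is not bad, its expected loss falls below $1$ by at most
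$$\frac{b\delta^2}{\kappa}=\gamma\cdot8b^2k\ln(16b/\delta)\,e^{-k}=\gamma\cdot O(k^2e^{-k})\le\gamma/8,$$
again when $k_0$ is large. Hence $\mathbb E_0\Lambda\ge1-\gamma/4$.

**Conclusion.** Suppose that $M(T/K)^b\le\gamma/16$, which implies $n\le d$. By (9) and (10), the average of $\mathbb E_S\Lambda$ over $S$ is at least $1-\gamma/2$. The expected opt-out regret is therefore at least $\gamma MT/2$. Finally, $k=O(\sqrt{\ln n})$ gives $\gamma/16\ge e^{-c\sqrt{\ln n}}$ for a suitable $c$.

### D.4 PROOF OF (c)

The minimax regrets are nondecreasing in $T$, because a sequence can be padded with zero examples. They are also at least $M$. To see this, give all clients $\mathbf x=\mathbf 1$ and a common uniform sign as the label in the first round. The learner's expected loss is at least $1$ per client, while a shared $1$-sparse model has loss $0$.

Let $\psi=e^{-c\sqrt{\ln d}}$, and set
$$T_1=\min\{T,\lfloor K^2/(cM)\rfloor\},\qquad T_2=\min\{T,\lfloor\psi KM^{-1/b}\rfloor\}.$$
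Part (a) gives $\mathcal R_{\rm sh}\ge MT_1/c$. If $T_2\ge1$, then $b'T_2\le d$ and $M(T_2/K)^b\le\psi\le e^{-c\sqrt{\ln(b'T_2)}}$. Part (b) then gives $\mathcal R_{\rm out}\ge\psi MT_2$. Combining these bounds with $\mathcal R_{\rm out}\ge\mathcal R_{\rm sh}\ge M$ and $\max\{1,\lfloor u\rfloor\}\ge u/2$ proves both claims. $\square$
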